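# A Short Convergence Proof for a Least-Squares-Based Method of Minimizing Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal, Teboulle, and Yang proved that their reweighted least-squares algorithm converges, from every starting point, to the minimizer of a smoothed sum of norms, provided the smoothing parameter is fixed and positive and the data matrix has full column rank. We give a short proof of this theorem, which consists of two applications of the Pythagorean theorem. It uses no subsequences, no continuity of the iteration map, and no convexity or curvature estimate for the objective function. Under the same assumptions we also obtain a linear rate for the objective values, with an explicit factor that does not depend on the starting point.

## 1. Introduction

Discretized problems of limit analysis in plasticity, minimal surface problems, and the Fermat–Weber problem all call for minimizing a sum of Euclidean norms of affine functions. Ben-Tal, Teboulle, and Yang [3] treat them by a combination of smoothing and successive approximation (the CSSA algorithm), a relative of Weiszfeld's method [11]. Their main result, Theorem 4.2 of [3], states that the iterates converge to the solution of the smoothed problem from any starting point.

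The proof in [3] follows Kuhn [8] and Morris [9]. It establishes strict descent, bounds the iterates by a theorem on weighted least squares [2], and extracts a convergent subsequence. The limit is a fixed point because the iteration map is continuous, and it is a minimizer because the objective is convex. Uniqueness of the minimizer then gives convergence of the whole sequence. One can replace [2] by coercivity, but the other steps remain.

A second approach is quantitative. Linear convergence is known for generalized Weiszfeld methods [10] and for the lagged diffusivity iteration [4], and nonasymptotic sublinear estimates for sums of norms are given in [1]. For the closely related Kačanov iteration, [6] and [7] combine a descent inequality with a lower bound on the curvature of the objective. For a smoothed sum of norms, a uniform bound of this kind holds only on bounded sets.

We keep the descent inequality, which is common to both approaches, and replace the remaining steps by one observation: *in the weighted norm of the current least-squares problem, the new error is the orthogonal projection of a vector shorter than the old error by a fixed factor.* The old error is therefore at most a constant times the step, and descent forces the steps to zero. Uniqueness of the minimizer comes out as a by-product. Compactness is used only to know that a minimizer exists.

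The descent inequality (Lemma 3.1) is standard; see, e.g., [5, Lemma 5.1] and [7, (27)]. Comparing the normal equations with the solution is also a familiar device, used for the local analysis of sparse recovery in [5, Section 6]. Our contribution is the global estimate of Lemma 3.2, which we have not found in the literature, and the short proof that it permits.

Section 2 fixes the problem and the algorithm. The convergence proof is in Section 3 and relies on none of the works cited. Section 4, which is not needed for that proof, derives the rate and tests it on an example.

## 2. The Problem and the CSSA Algorithm

Let $Q_i\in\mathbb R^{p\times n}$ and $r_i\in\mathbb R^p$, and let $D_i\in\mathbb R^{p\times p}$ be diagonal and positive definite, $i=1,\dots,N$. Put $A_i:=D_i^{1/2}Q_i$ and $b_i:=D_i^{1/2}r_i$, and stack these blocks into $A\in\mathbb R^{pN\times n}$ and $b\in\mathbb R^{pN}$. (The formula for $A$ displayed in [3] is misprinted; this is the choice that reproduces the normal equations (3.4) of that paper.) As in [3], we assume throughout that

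$$\varepsilon>0\ \text{ is fixed},\qquad \operatorname{rank}A=n .$$

With $|\cdot|$ the Euclidean norm, define

$$e(x):=Ax-b,\qquad e_i(x):=A_ix-b_i,\qquad w_i(x):=\big(|e_i(x)|^2+\varepsilon^2\big)^{1/2}.$$

The smoothed problem is

$$(\mathrm P_\varepsilon)\qquad \min\Big\{f_\varepsilon(x):=\sum_{i=1}^N w_i(x)\colon\ x\in\mathbb R^n\Big\}.$$

**The CSSA Algorithm.** Choose any $x_0\in\mathbb R^n$, and for $k=0,1,\dots$ let

$$x_{k+1}:=\operatorname*{argmin}_{x\in\mathbb R^n}\ \sum_{i=1}^N\frac{|e_i(x)|^2}{w_i(x_k)} .$$

The rank assumption makes $x_{k+1}$ well defined. On $\mathbb R^{pN}$ we use the inner product of the $k$th step,

$$\langle v,v'\rangle_k:=\sum_{i=1}^N\frac{v_i^Tv_i'}{w_i(x_k)},$$

with norm $\|\cdot\|_k$ and orthogonality relation $\perp_k$. The normal equations then read

$$e(x_{k+1})\perp_k\operatorname{range}A. \tag{2.1}$$

## 3. Convergence Analysis

Since $f_\varepsilon$ is continuous and $f_\varepsilon(x)\ge|Ax-b|\to\infty$ as $|x|\to\infty$, problem $(\mathrm P_\varepsilon)$ has a solution. Let $x^*$ be any solution, and put

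$$u_i:=\frac{e_i(x^*)}{w_i(x^*)},\qquad \gamma:=\max_i|u_i| .$$

Then $\gamma<1$ because $\varepsilon>0$, and the condition $\nabla f_\varepsilon(x^*)=0$ reads

$$\sum_{i=1}^N A_i^Tu_i=0. \tag{3.1}$$

The first lemma bounds the step.

**Lemma 3.1.** *For every $k$,*
$$\|A(x_k-x_{k+1})\|_k^2\le 2\big(f_\varepsilon(x_k)-f_\varepsilon(x_{k+1})\big).$$

*Proof.* By (2.1), the decomposition $e(x_k)=A(x_k-x_{k+1})+e(x_{k+1})$ is orthogonal. Hence

$$\|A(x_k-x_{k+1})\|_k^2=\|e(x_k)\|_k^2-\|e(x_{k+1})\|_k^2=\sum_{i=1}^N\frac{w_i(x_k)^2-w_i(x_{k+1})^2}{w_i(x_k)} .$$

Now apply $s^2-t^2\le 2s(s-t)$ to each term. □

The second lemma bounds the error.

**Lemma 3.2.** *For every $k$,*
$$\|A(x_{k+1}-x^*)\|_k\le\gamma\,\|A(x_k-x^*)\|_k .$$

*Proof.* Let $q$ have the blocks $q_i:=w_i(x_k)u_i$. Then (3.1) says that $q\perp_k\operatorname{range}A$. By this and (2.1), the decomposition

$$q-e(x^*)=A(x_{k+1}-x^*)+\big(q-e(x_{k+1})\big)$$

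is orthogonal, so $\|A(x_{k+1}-x^*)\|_k\le\|q-e(x^*)\|_k$. Since $w_i(x)$ is the length of the vector $(e_i(x),\varepsilon)$, the triangle inequality gives, for each block,

$$|q_i-e_i(x^*)|=|w_i(x_k)-w_i(x^*)|\,|u_i|\le\gamma\,|A_i(x_k-x^*)| .$$

Thus $\|q-e(x^*)\|_k\le\gamma\|A(x_k-x^*)\|_k$. □

The theorem of Ben-Tal, Teboulle, and Yang follows at once.

**Theorem 3.1** [3, Theorem 4.2]. *Let $\varepsilon>0$ and $\operatorname{rank}A=n$. Then $(\mathrm P_\varepsilon)$ has a unique solution, and the CSSA iterates converge to it from every $x_0\in\mathbb R^n$.*

*Proof.* Lemma 3.2 and the triangle inequality give

$$(1-\gamma)\,\|A(x_k-x^*)\|_k\le\|A(x_k-x_{k+1})\|_k . \tag{3.2}$$

By Lemma 3.1 the positive numbers $f_\varepsilon(x_k)$ are nonincreasing. So they converge, and $w_i(x_k)\le f_\varepsilon(x_0)$ for all $i$ and $k$. Using (3.2) and Lemma 3.1,

$$\frac{|A(x_k-x^*)|^2}{f_\varepsilon(x_0)}\le\|A(x_k-x^*)\|_k^2\le\frac{2\big(f_\varepsilon(x_k)-f_\varepsilon(x_{k+1})\big)}{(1-\gamma)^2}\longrightarrow0 . \tag{3.3}$$

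Since $\operatorname{rank}A=n$, we get $x_k\to x^*$. As $x^*$ was an arbitrary solution and a sequence has only one limit, the solution is unique. □

## 4. A Rate of Convergence

The same two lemmas give a rate. Here we do use that $f_\varepsilon$ is convex, being a sum of norms of affine functions. The first step of the proof below is the one used for the Kačanov iteration in [6, Theorem 4.1] and [7, Theorem 3.2]; inequality (3.2) then takes the place of their curvature estimates.

Put $\Delta_k:=f_\varepsilon(x_k)-f_\varepsilon(x^*)$ and $K:=\max_i w_i(x^*)$, so that $\gamma^2=1-\varepsilon^2/K^2$.

**Theorem 4.1.** *Let $\varepsilon>0$ and $\operatorname{rank}A=n$. For every $x_0$ and every $k\ge0$,*

$$\Delta_{k+1}\le\frac{1+\gamma}{2}\,\Delta_k\le\Big(1-\frac{\varepsilon^2}{4K^2}\Big)\Delta_k \tag{4.1}$$

*and*

$$|A(x_k-x^*)|^2\le\frac{2f_\varepsilon(x_0)\,\Delta_0}{(1-\gamma)^2}\Big(\frac{1+\gamma}{2}\Big)^k. \tag{4.2}$$

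*Proof.* By convexity and (2.1),

$$\Delta_k\le\nabla f_\varepsilon(x_k)^T(x_k-x^*)=\langle e(x_k),A(x_k-x^*)\rangle_k=\langle A(x_k-x_{k+1}),A(x_k-x^*)\rangle_k .$$

The Cauchy–Schwarz inequality, (3.2), and Lemma 3.1 now give

$$(1-\gamma)\Delta_k\le\|A(x_k-x_{k+1})\|_k^2\le2(\Delta_k-\Delta_{k+1}),$$

which is the first inequality in (4.1). The second follows from $1-\gamma\ge(1-\gamma^2)/2=\varepsilon^2/(2K^2)$. Finally, (4.2) follows from (3.3) and (4.1), because $f_\varepsilon(x_k)-f_\varepsilon(x_{k+1})\le\Delta_k$. □

The factor in (4.1) depends only on $\varepsilon$ and on the largest residual at the solution. The following example shows that the order $\varepsilon^2/K^2$ cannot be improved in general.

**Example 4.1.** Take $n=p=1$, $N=2$, $e_1(x)=x-R$, and $e_2(x)=x+R$, with $R>0$. By symmetry $x^*=0$, so $K^2=R^2+\varepsilon^2$ and $\gamma=R/K$. Solving the normal equation gives

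$$x_{k+1}=R\,\frac{w_2(x_k)-w_1(x_k)}{w_1(x_k)+w_2(x_k)}=\frac{4R^2x_k}{\big(w_1(x_k)+w_2(x_k)\big)^2}.$$

If $x_0\ne0$, then $x_{k+1}/x_k\to\gamma^2$. Since $f_\varepsilon''(0)=2\varepsilon^2/K^3>0$, it follows that

$$\frac{\Delta_{k+1}}{\Delta_k}\longrightarrow\gamma^4\ge1-\frac{2\varepsilon^2}{K^2}.$$

Hence the constant $1/4$ in (4.1) cannot be replaced by any number larger than $2$.
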